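# How Many Outer Gradients Does a Composition Need? The Role of the Inner Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers for the stochastic composition $\mathcal J=f\circ g$ query two oracles: one for the inner map $g:\mathbb R^p\to\mathbb R^q$ and one for noisy gradients of $f$. With a fresh sample at every call, the best known guarantee for reaching $\mathbb E\|\nabla\mathcal J\|^2\le\delta$ is $\mathcal O(\delta^{-2})$ outer calls, however small $q$ is. We prove that for $q\le3$ and any $p$ the optimal number is $\tilde\Theta(\delta^{-1})$, and we attain it with polynomially many inner calls. The threshold three is sharp, since $q=4$ requires $\Omega(\delta^{-13/12})$ calls. For $q\ge13$ the optimal number is $\Theta(\delta^{-2})$. The lower bounds hold when $g$ is the identity, so stochastic gradient descent is already optimal for smooth non-convex problems in thirteen dimensions.

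## 1 Introduction

Many objectives score a high-dimensional decision through a few expected statistics. A portfolio, for example, may be judged by the first moments of its return. The statistics and the score can come from different sources, and one may be much dearer to query than the other.

The framework of Tutunov et al. (2020) separates these costs. Their solver, C-ADAM, has an inner oracle that returns values and Jacobians, an outer oracle that returns only gradients, and separate batch sizes for each. Their analysis lets all batches grow at the same rate, and the inner dimension $q$ affects only the constants. Yet everything the outer oracle reveals concerns a function of $q$ variables. We therefore ask:

*How many outer calls are needed when $q$ is fixed and $p$ is arbitrary?*

Up to dimension three, optimisation costs essentially no more outer calls than estimating one gradient. This fails in dimension four, and from dimension thirteen a fixed $q$ gives no advantage at all.

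Our solver first charts the reachable part of the image of $g$ and then searches the chart along hyperplanes. Our lower bound hides a descending trench inside a hierarchy of flat rooms. In fixed dimension, smoothness forces a deep trench to have wide, steep banks, which are easy to follow despite noise. The rooms keep the trench shallow relative to its immediate surroundings at every scale.

## 2 Related Work

Wang et al. (2017) introduced stochastic compositional gradient descent, and Wang et al. (2016) reached $\mathcal O(\delta^{-9/4})$ calls, the rate also obtained by C-ADAM. Ghadimi et al. (2020) improved this to $\mathcal O(\delta^{-2})$. Variance reduction gives $\mathcal O(\delta^{-3/2})$ (Hu et al., 2019), but it evaluates one sample at two points, which the present oracles do not permit. None of these exponents depends on $q$.

For single-level problems, Arjevani et al. (2023) proved a lower bound of $\Omega(\delta^{-2})$ under bounded variance and $\Omega(\delta^{-3/2})$ under mean-squared smoothness. Their dimension grows polynomially in $1/\delta$. We know of no earlier $\Omega(\delta^{-2})$ bound for noisy gradients in fixed dimension.

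Fixed dimension has been studied for exact oracles by Vavasis (1993), Bubeck and Mikulincer (2020), and Hollender and Zampetakis (2023). Our search phase adapts the parallel traps of the last two papers. A recent preprint (arXiv:2612.42959) addresses the optimality of gradient descent in fixed dimension, also by hiding a path. We use none of its results and claim nothing new for exact oracles. Random hidden paths go back to Aldous (1983) and Aaronson (2006), and our smoothing is the sup-convolution of Lasry and Lions (1986).

## 3 Outer Complexity in Fixed Inner Dimension

### 3.1 Problem Definition, Notation & Assumptions

Let $\mathcal J(x)=f(g(x))$, where $f=\mathbb E_\nu f_\nu:\mathbb R^q\to\mathbb R$ and $g=\mathbb E_\omega g_\omega:\mathbb R^p\to\mathbb R^q$. An *outer call* at $y$ returns $\nabla f_\nu(y)$. An *inner call* at $x$ returns $g_\omega(x)$ and $\nabla g_\omega(x)$. Every call uses a fresh independent sample and reveals nothing else.

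**Assumption 1.**

1. Each $f_\nu$ and each $g_\omega$ is 1-Lipschitz and has a 1-Lipschitz derivative.
2. $\mathbb E\|g_\omega(x)-g(x)\|^2\le1$ for all $x$.
3. $\mathcal J(0)-\inf\mathcal J\le1$.

Thus $\mathcal J$ is 1-Lipschitz and 2-smooth. Other fixed constants reduce to these by rescaling. Tutunov et al. bound $|f_\nu|$, whereas we use the weaker and customary gap condition 3. Our upper bounds therefore cover their class. Our hard objectives are bounded below but not above.

Let $N_q(\delta)$ be the least $N$ for which some randomised algorithm, making at most $N$ outer calls, returns $\hat x$ with $\mathbb E\|\nabla\mathcal J(\hat x)\|^2\le\delta$ on every instance of inner dimension $q$. Throughout, $q$ is fixed and $\delta$ is small. Constants $c,C>0$ depend on neither $\delta$ nor $p$, and tildes hide powers of $\log(1/\delta)$.

### 3.2 Algorithmic Development & Theoretical Results

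**Theorem 1 (Main Result).**

1. For $q\le3$, $N_q(\delta)=\tilde\Theta(\delta^{-1})$.
2. For $q\ge4$, $N_q(\delta)=\Omega(\delta^{-13/12})$. Moreover, $N_4(\delta)=\tilde{\mathcal O}(\delta^{-3/2})$.
3. For $q\ge13$, $N_q(\delta)=\Theta(\delta^{-2})$.

*The upper bounds use $\mathrm{poly}(1/\delta)$ inner calls, independently of $p$. The lower bounds hold when $g$ is the identity.*

**Proof Road-Map.** Lemma 1 reduces the problem to a search over a finite subset of $\mathbb R^q$. Lemma 2 recovers values of $f$ on a hyperplane from noisy gradients. On a plane, halving the mesh gives four times as many increments, each four times cheaper to estimate. This explains the threshold $q=3$. Section 3.3 treats the lower bounds. All lemmas are proved in Appendix A.

#### 3.2.1 Preliminary Lemmas

Put $\epsilon=c\sqrt\delta$ and $\mu=\epsilon^3$.

**Lemma 1 (Charting the Image).** *With $\mathrm{poly}(1/\epsilon)$ inner calls, one can build a finite set $Y\subset\mathbb R^q$, a point $y_0\in Y$, and a point $x_y$ and matrix $M_y$ for each $y\in Y$. With $Q_0=y_0+[-4/\epsilon,4/\epsilon]^q$, the following hold with probability at least $1-\epsilon^2$.*

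*(a) For all $y\in Y$: $\|g(x_y)-y\|\le\epsilon\mu$, $\|M_y-\nabla g(x_y)\|\le\epsilon$, and $f(y)\ge f(y_0)-2$.*

*(b) Every $y\in Y\cap Q_0$ with $\|\nabla\mathcal J(x_y)\|>12\epsilon$ has a successor $y'\in Y$, meaning that $\|y'-y\|\le2\mu$ and $f(y')<f(y)-2\epsilon\|y'-y\|$.*

Let $K=\mathcal O(\log(1/\epsilon))$ be the number of times a longest side must be multiplied by $2/3$ to turn $Q_0$ into a box with all sides at most $\epsilon$.

**Lemma 2 (Values from Gradients).** *Let $Q$ be a box with longest side $r\in[\epsilon,8/\epsilon]$, let $y\in Q$, and let $S$ be a section of $Q$ perpendicular to an axis. Put $\zeta=r\epsilon/(40K)$. With $\tilde{\mathcal O}(\epsilon^{-2}+\epsilon^{1-q})$ outer calls, one can estimate $f(z)-f(y)$ to accuracy $\zeta$, simultaneously for all $z$ within $2\mu$ of $S$, with probability at least $1-\epsilon^3$.*

**Algorithm 1.**

1. Build the chart of Lemma 1, and put $\lambda_k=\epsilon(1+k/K)$.
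2. For $k=0,\dots,K-1$:
   - Take the two sections that trisect a longest side of $Q_k$, of length $r$. Let $W$ be the points of $Y\cap Q_k$ within $2\mu$ of them.
   - Use Lemma 2 to estimate $f-f(y_k)$ on $W$ by $\hat f$, with $\hat f(y_k)=0$.
   - Let $y_{k+1}$ minimise $\hat f$ over
   $$R=\{y_k\}\cup\{z\in W:\hat f(z)+\lambda_k\|z-y_k\|\le-\zeta\}.$$
   - Cut $Q_k$ along the section farther from $y_{k+1}$. Let $Q_{k+1}$ be the part containing $y_{k+1}$.
3. Average $\tilde{\mathcal O}(\epsilon^{-2})$ outer calls at $y_K$ to obtain $\hat u$.
4. Return the $x_y$ that minimises $\|M_y^{\mathsf T}\hat u\|$ over $y\in Y\cap Q_K$.

#### 3.2.2 Steps in the Upper-Bound Proof

With probability at least $1-2\epsilon^2$, all estimates succeed and $\|\hat u-\nabla f(y_K)\|\le\epsilon$. We work on this event.

Write $z\preceq_\lambda y$ if $f(z)+\lambda\|z-y\|\le f(y)$. This relation is transitive, and it remains true when $\lambda$ is decreased. The *rim* of a box consists of its points in $Y$ that lie within $2\mu$ of its boundary. We claim that
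$$\text{no rim point }z\text{ of }Q_k\text{ satisfies }z\preceq_{\lambda_k}y_k.\tag{1}$$

For $k=0$, this follows from Lemma 1(a). In round $k$, the definition of $R$ gives $y_{k+1}\preceq_{\lambda_k}y_k$, so transitivity excludes the old rim points. A new rim point $z$ lies in $W$, at distance at least $r/8$ from $y_{k+1}$. If $z\preceq_{\lambda_{k+1}}y_{k+1}$, then
$$f(z)+\lambda_k\|z-y_{k+1}\|\le f(y_{k+1})-5\zeta.$$
Hence $z\in R$ and $\hat f(z)<\hat f(y_{k+1})$, a contradiction. This proves (1).

Now follow successors from $y_K$. By (1), the sequence avoids the rim and so stays in $Q_K$. Since $f$ decreases strictly, it ends at some $y$ with $\|\nabla\mathcal J(x_y)\|\le12\epsilon$.

On $Y\cap Q_K$ we have $\|M_y^{\mathsf T}\hat u-\nabla\mathcal J(x_y)\|\le C\epsilon$, so the output has gradient norm at most $C\epsilon$. The failure event adds at most $2\epsilon^2$ to its mean square. Therefore
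$$N_q(\delta)=\tilde{\mathcal O}\big(\delta^{-1}+\delta^{-(q-1)/2}\big).$$

The known bound $\mathcal O(\delta^{-2})$ is immediate under Assumption 1. Three independent batches of size $B$, for $g$, $\nabla g$ and $\nabla f$, estimate $\nabla\mathcal J$ with mean squared error at most $9/B$. Over $n$ descent steps of size $1/2$, the average squared gradient norm then has expectation at most $4/n+9/B$. Take $n$ and $B$ of order $1/\delta$. ∎

### 3.3 Hard Instances & Lower Bounds

**Theorem 2.** *Let $d=q-1$, let $\alpha\ne\beta$ lie in $(0,1)$, and put $\kappa=\min\{1,(1-\beta)/(1-\alpha)\}$. Suppose that*
$$d\alpha\beta>\tfrac d2+1+\kappa,\qquad d\beta-(d-2)\alpha\beta>2+\kappa.\tag{2}$$
*Then $N_q(\delta)=\Omega(\delta^{-1-\kappa})$, even when $g$ is the identity and the gradient noise is additive and bounded.*

Write points as $(s,z)\in\mathbb R\times\mathbb R^d$, and call $s$ the *time*.

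**Scales.** Fix a large constant $\ell_*$ and let $T$ be much larger. Put $\ell_m=T$ and $\ell_{j-1}=\ell_j^\alpha$, with $m$ maximal subject to $\ell_0\ge\ell_*$. Define
$$w_j=\frac{\ell_j^\beta}{10},\qquad k_j=\Big\lfloor\frac{\ell_j}{\ell_{j-1}+10w_j}\Big\rfloor\ \ (j\ge1),\qquad a_j=\frac{\ell_{j+1}}{w_j^2},\quad G_j=a_jw_j\ \ (j<m),$$
together with $k_0=0$ and $a_m=4/T$.

By (2), $\alpha\beta>1/2$. Enlarging $\ell_*$ therefore makes
$$\sqrt{\ell_j}/w_{j-1},\quad w_{j-1}/w_j,\quad a_j/a_{j-1},\quad a_{j-1},\quad 1/k_j\qquad(1\le j\le m)\tag{3}$$
smaller than any prescribed constant. Also $a_j\ell_j\ge2$ and $1\le G_0\le\dots\le G_{m-1}\le\sqrt T$.

**The path.** We construct a random $\gamma:\mathbb R\to\mathbb R^d$. A *block* of level $j$ is an interval $I=[t,t+\ell_j]$, with centre $c_I=\gamma(t)$ and axis $A_I=I\times\{c_I\}$.

A *hop* in $I$ draws a fresh uniform target from the ball $B(c_I,w_j/4)$, moves to it linearly in time $4w_j$, and rests for time $w_j$. The block consists of $k_j+1$ hops separated by $k_j$ blocks of level $j-1$, its *children*. The path rests for any remaining time. The definition of $k_j$ ensures that these parts fit.

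The top block is $[0,T]$. We set $\gamma=0$ for $s\le0$ and keep $\gamma$ constant for $s\ge T$. Blocks of level zero are called *leaves*.

The intervals are deterministic. By induction, $\gamma$ stays within $w_j/2$ of $c_I$ on $I$, and it is $1/4$-Lipschitz. A block of level $j<m$ is at least $5w_{j+1}$ away from every other block of its level and from the endpoints of its parent.

**The function.** Each point $y'=(s',\gamma(s'))$ with $s'\le T$ gives a *trench piece* $\|y-y'\|^2$. Each block $I=[t,t']$ of level $j$ gives a *room*
$$\phi_I(s,z)=2(s-t)+\Upsilon_j(b_I),\qquad b_I=(r-s+t)_+^2+(r-w_j)_+^2+(s-t')_+^2,$$
where $r=\|z-c_I\|$ and
$$\Upsilon_j(b)=\ell_j+a_jb\quad(j<m),\qquad\Upsilon_m(b)=T/2+\sqrt{T^2/4+4b}.$$

For $\tau\in[0,T]$, let $h_\tau$ be the minimum of the trench pieces with $s'\le\tau$ and the rooms with $t\le\tau$. It depends only on the path up to time $\tau$. A piece is *active* wherever it attains this minimum. Finally, set
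$$H_\tau(y)=\max_x\{h_\tau(x)-20\|x-y\|^2\},\qquad F_\tau(s,z)=H_\tau(s,z)-s.$$

#### 3.3.1 Preliminary Lemmas

**Lemma 3 (Localisation & Smoothing).**

*(a) A room $\phi_I$ of level $j<m$ can be active only within $6w_j$ of $A_I$. Where it is active, its gradient has norm at most $50G_j$.*

*(b) The maximiser $x$ defining $H_\tau(y)$ is unique, and $\nabla H_\tau(y)=40(x-y)$ is a convex combination of gradients of pieces active at $x$. For an absolute constant $C$, the map $\nabla H_\tau$ is $C$-Lipschitz and $\|\nabla H_\tau\|^2\le CH_\tau$.*

**Lemma 4 (Hidden Stationary Points).** *We have $\|\nabla F_T\|\le C\sqrt T$ and $F_T(0)-\inf F_T\le T+1$. If $\|\nabla F_T(s,z)\|<1/5$, then $\|z-\gamma(T)\|\le2$.*

The next lemma is the main estimate. It says that a query carries a bounded total amount of information about the continuations of the path, summed over all leaves.

**Lemma 5 (Leakage).** *There are at least $cT^\kappa$ leaves. For each starting time $\tau$ of a leaf, there is a deterministic function $\Lambda_\tau\ge0$ such that, for all $y$,*
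$$\mathbb E\big[\|\nabla F_T(y)-\nabla F_\tau(y)\|^2\,\big|\,\gamma|_{(-\infty,\tau]}\big]\le\Lambda_\tau(y),\qquad\sum_\tau\Lambda_\tau(y)\le C.$$

Let the noise $\xi$ have density $\varrho^2$, where $\varrho\ge0$ is a fixed smooth even function supported in $B(0,1/2)$.

**Lemma 6 (Changing the Oracle).** *Let $P$ and $P_0$ be the laws of a run with a bounded number of queries $y_i$, answered by $V(y_i)+\xi_i$ and $V_0(y_i)+\xi_i$ respectively. Put $S=\sum_i\|V(y_i)-V_0(y_i)\|^2$. For every event $E$ and every $\eta>0$,*
$$P(E)\le P_0(E)+P_0(S>\eta)+C\sqrt\eta.$$

#### 3.3.2 Steps in the Lower-Bound Proof

**Proof of Theorem 2.** Put $f^{(\tau)}(y)=F_\tau(\sqrt T\,y)/(C_0T)$. Take $g$ to be the identity and $f_\nu(y)=f^{(T)}(y)+\langle\xi,y\rangle$. For large $C_0$, Lemmas 3 and 4 give Assumption 1 for every path.

Call a run *successful* if its output $(\hat s,\hat z)$ satisfies $\|\sqrt T\hat z-\gamma(T)\|\le2$. An unsuccessful output has gradient norm at least $1/(5C_0\sqrt T)$.

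Fix a small constant $\eta$, and consider an algorithm making $N\le cT^{1+\kappa}$ calls. Let
$$Z_\tau=T^{-1}\sum_i\Lambda_\tau(\sqrt T\,y_i).$$
Lemma 5 gives $\sum_\tau Z_\tau\le CN/T$ on every run. If $c$ is small enough, some leaf therefore has $\mathbb EZ_\tau\le\eta^3$, where the expectation includes the random path.

Fix this leaf. Make the algorithm give up just before any call that would raise $Z_\tau$ above $\eta^2$. This lowers its success probability by at most $\eta$.

Run the modified algorithm on $f^{(\tau)}$ in place of $f^{(T)}$. Given the path up to $\tau$, this run is independent of the rest of the path. Hence $\mathbb E_0S\le\eta^2$ by Lemma 5, and the run succeeds with probability at most $Cw_m^{-d}$.

Apply Lemma 6 to each path and average. The original algorithm succeeds with probability at most
$$2\eta+Cw_m^{-d}+C\sqrt\eta\le\tfrac12.$$
On some path, its expected squared gradient norm is thus at least $1/(50C_0^2T)$. Taking $T=1/(100C_0^2\delta)$ proves the theorem. ∎

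**Lower bounds in Theorem 1.** Adding coordinates that $f$ ignores extends a lower bound to every larger $q$. The following choices satisfy (2).

| $q$ | $\alpha$ | $\beta$ | $\kappa$ | First inequality | Second inequality |
|---|---|---|---|---|---|
| 4 | 0.88 | 0.99 | $1/12$ | $2.6136>31/12$ | $2.0988>25/12$ |
| 13 | 0.82 | 0.815 | $1$ | $8.0196>8$ | $3.097>3$ |

For $q=1$, use the standard two-point argument with $f_\pm(y)=\frac12\sqrt{1+(y\mp10\sqrt\delta)^2}$. The derivatives differ by at most $10\sqrt\delta$. By Lemma 6, after $c/\delta$ calls the output has the wrong sign with probability at least $1/3$ on one of the two instances. Its expected squared derivative is then at least $100\delta/48>\delta$. ∎

## 4 Use Case: Stochastic Optimisation in Fixed Dimension

When $g$ is the identity, inner calls are unnecessary and outer calls are ordinary stochastic gradients.

**Corollary 1.** *Under Assumption 1, consider finding $\hat y\in\mathbb R^q$ with $\mathbb E\|\nabla f(\hat y)\|^2\le\varepsilon^2$, using one gradient per sample. The optimal number of samples is $\tilde\Theta(\varepsilon^{-2})$ if and only if $q\le3$. It is $\Theta(\varepsilon^{-4})$ for every $q\ge13$.*

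**Implications.** The rate of stochastic gradient descent cannot be improved in dimension thirteen. This holds against randomised algorithms, with bounded additive noise, and with every sample function smooth.

## 5 Conclusions and Future Work

We determined the outer complexity up to logarithms for $q\le3$ and up to constants for $q\ge13$. We also showed that the rate $\delta^{-1}$ is lost exactly at $q=4$.

The exponents for $4\le q\le12$ remain open, and we do not claim that thirteen is the smallest fully hard dimension. The polynomial number of inner calls in Algorithm 1 has high degree. It would be useful to know whether the same outer complexity is possible with $\tilde{\mathcal O}(\delta^{-2})$ inner calls.

## A Theoretical Results

### A.1 Proof of Lemma 1

Let $\mathcal U$ be an $\epsilon$-net in the unit ball of $\mathbb R^q$. Start with $x_{y_0}=0$ and an estimate $y_0$ of $g(0)$. Whenever a point enters $Y$, estimate its Jacobian.

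Process each $y\in Y\cap Q_0$ once. For each $u\in\mathcal U$ with $M_y^{\mathsf T}u\ne0$, form
$$x^+=x_y-\mu\,M_y^{\mathsf T}u/\|M_y^{\mathsf T}u\|$$
and estimate $g(x^+)$ by $y^+$. Add $y^+$ to $Y$, with $x_{y^+}=x^+$, unless $Y$ already has a point within $\epsilon\mu$ of it.

Since $Y$ is $\epsilon\mu$-separated, only polynomially many points are processed. Sampled Jacobians have Frobenius norm at most $\sqrt q$. By Chebyshev's inequality, polynomial batch sizes make all values accurate to $\epsilon\mu$ and all Jacobians accurate to $\epsilon$, with probability at least $1-\epsilon^2$. Together with the gap condition, this gives (a).

For (b), take $u$ within $\epsilon$ of $\nabla f(g(x_y))$. Then $\|M_y^{\mathsf T}u-\nabla\mathcal J(x_y)\|\le2\epsilon$, and smoothness gives
$$\mathcal J(x^+)\le\mathcal J(x_y)-\mu(\|\nabla\mathcal J(x_y)\|-4\epsilon)+\mu^2.$$
Some $y'\in Y$ lies within $2\epsilon\mu$ of $g(x^+)$. It satisfies $\|y'-y\|\le2\mu$ and
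$$f(y')\le f(y)-\mu(\|\nabla\mathcal J(x_y)\|-8\epsilon)<f(y)-4\epsilon\mu.\qquad∎$$

### A.2 Proof of Lemma 2

Let $S_i$ be the grid that divides each side of $S$ into $2^i$ parts, and put $S_{-1}=\{y\}$. Stop at the first $n\ge0$ with $qr^24^{-n}\le\zeta/2$. Then $2^n=\tilde{\mathcal O}(1/\epsilon)$.

Join each vertex $b\in S_i$ to a nearest vertex $a\in S_{i-1}$. For $U$ uniform on $[0,1]$, the variable
$$\langle\nabla f_\nu(a+U(b-a)),\,b-a\rangle$$
has mean $f(b)-f(a)$ and absolute value at most $\sqrt q\,r2^{-i}$. By Hoeffding's inequality, $\tilde{\mathcal O}(1+4^{-i}\epsilon^{-2})$ calls per edge estimate all these increments to accuracy $\zeta/(4(n+1))$, with the stated probability.

Summing along edges gives accuracy $\zeta/4$ on $S_n$. Multilinear interpolation adds at most half the squared diameter of a cell, which is at most $\zeta/4$. Projecting onto $S$ adds at most $2\mu\le\zeta/2$. The number of calls is
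$$\tilde{\mathcal O}\Big(\sum_{i\le n}2^{i(q-1)}(1+4^{-i}\epsilon^{-2})\Big)=\tilde{\mathcal O}(\epsilon^{-2}+\epsilon^{1-q}).\qquad∎$$

### A.3 Proof of Lemma 3

Each $\Upsilon_j$ is increasing and concave, with $\Upsilon_j(0)=\ell_j$, $\Upsilon_j'\le a_j$, and $\Upsilon_j(b)\ge\ell_j/2+2\sqrt b$. Since $\sqrt{b_I}\ge(t-s)_+$, we obtain
$$\phi_I\ge\ell_j/2+2(s-t)_+.\tag{4}$$

The function $\sqrt{b_I}$ is 2-Lipschitz. It vanishes on the graph of $\gamma$ over $I$ and on the axis of every block contained in $I$. At distance $D$ from such a point,
$$\phi_I\le3\ell_j+2D+4a_jD^2,\qquad\|\nabla\phi_I\|\le2+8a_jD,\tag{5}$$
where the second bound holds wherever the gradient exists.

**(a)** Let $D$ be the distance to $A_I$, so that $b_I\ge(D-w_j)_+^2$. An active room is no higher than its parent, which gives
$$a_j(D-w_j)_+^2\le3\ell_{j+1}+4a_{j+1}D^2\le a_j(3w_j^2+D^2/4).$$
Hence $D\le6w_j$, and (5) bounds the gradient.

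**(b)** We first show that an active room is $C^{1,1}$ near the point in question, with Hessian at most $20I$ almost everywhere. Put $u=(t-s)_+$. By concavity of $\Upsilon_j$, the Hessian is at most $\Upsilon_j'(b_I)(10+2u/r)I$. This settles the case $s>t$.

If $s\le t$, then $\gamma(s)=c_I$. For $j<m$ this follows from (a) and the rest preceding $I$, and for $j=m$ it holds by definition. Comparison with the trench piece at $(s,c_I)$ gives $\phi_I\le r^2$. Thus $r\ge1$ by (4), and
$$\Upsilon_j'(b_I)u^2\le\Upsilon_j(b_I)\le r^2+2u.$$
Treating $u\le r$ and $u>r$ separately gives $\Upsilon_j'(b_I)u/r\le3$. The Hessian bound holds nearby by continuity.

The continuous function $h_\tau-10\|\cdot\|^2$ is therefore touched from above, locally at every point, by an affine function. Hence it is concave.

The uniqueness, gradient formula and Lipschitz bound are now the standard properties of the Moreau envelope of the weakly convex function $-h_\tau$. Optimality of $x$ and Danskin's theorem give the convex combination. Finally, $H_\tau\ge h_\tau\ge0$, and a non-negative $L$-smooth function satisfies $\|\nabla H\|^2\le2LH$. ∎

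### A.4 Proof of Lemma 4

**Gradient and gap.** The top room is 6-Lipschitz and is at most $3T$ at every trench point. An active trench piece at distance $D$ therefore has $D^2\le3T+6D$. Together with Lemma 3, this gives $\|\nabla F_T\|\le C\sqrt T$.

Since $0\le h_T(x)\le\|x\|^2$, we have $F_T(0)=0$. Trench pieces are at least $(s-T)_+^2$, and rooms obey (4). Hence $F_T\ge h_T-s\ge-T-1$.

**Stationary points.** Let $x=(s,z)$ be the maximiser associated with the point under consideration, and put $\rho=\|z-\gamma(s)\|$. By Lemma 3(b), it suffices to find a direction in which $\psi-s$ decreases for every piece $\psi$ active at $x$.

*Case 1: $\rho\ge1$.* Put $e=(z-\gamma(s))/\rho$ and $v=(-1,-4e)$. An active trench piece with time $s'$ has
$$\partial_v\psi=-2(s-s')-8\langle z-\gamma(s'),e\rangle\le-8\rho+4(s'-s)_+\le-4\rho.$$
For the last step, $s'>s$ implies $s<T$, and then minimality gives $s'-s\le\rho$.

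For an active room with $I=[t,t']$, the facts established in A.3 give
$$\|\gamma(s)-c_I\|\le\min\{(s-t)_+/4,\ w_j+(s-t')_+/4\}.$$
We show that $\partial_vb_I\le0$. If $r=0$, the first two terms of $b_I$ vanish nearby and the claim is clear. Otherwise let $n=(z-c_I)/r$.

- If the first term of $b_I$ is positive, then $\|\gamma(s)-c_I\|\le r/4$. Thus $\langle n,e\rangle\ge3/5$, and $\partial_v(r-s+t)=1-4\langle n,e\rangle<0$.
- The other two terms together have derivative $-8(r-w_j)_+\langle n,e\rangle-2(s-t')_+$. This is non-positive if $\langle n,e\rangle\ge0$. If $\langle n,e\rangle<0$, then $r<\|\gamma(s)-c_I\|$. So $(r-w_j)_+\le(s-t')_+/4$, and the derivative is again non-positive.

Thus every active piece satisfies $\partial_v(\psi-s)\le-1$, and $\|\nabla F_T\|\ge1/\sqrt{17}>1/5$.

*Case 2: $\rho<1$ and $s<T-1$.* Here $h_T(x)<1$, so only trench pieces are active, and their times satisfy $s'<T$. Advancing $s'$ cannot decrease the distance to $x$. Therefore $s-s'\le\|z-\gamma(s')\|/4\le1/4$, which gives $\partial_s(\psi-s)\le-1/2$.

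A gradient norm below $1/5$ thus forces $\rho<1$ and $s\ge T-1$, where $\gamma(s)=\gamma(T)$. The original point is within $\|\nabla H_T\|/40<1$ of $x$. ∎

### A.5 Proof of Lemma 5

Let the leaf $I_0$ start at $\tau$, and let $I_0\subset I_1\subset\dots\subset I_m$ be its chain of ancestors. Put $U_0=I_0$. For $j\ge1$, let $U_j$ be the closed part of $I_j$ after $I_{j-1}$. Fix $y=(s,z)$ and, for a large absolute constant $C_1$, define two events:

- $\mathcal P_j$: the point $y$ is within $C_1\sqrt{\ell_j}$ of the graph of $\gamma$ over $U_j$.
- $\mathcal R_j$ (for $j\ge1$): the point $y$ is within $8w_{j-1}$ of the axis of a child of $I_j$ contained in $U_j$.

**Step 1: a pointwise bound.** We prove that
$$\|\nabla H_T(y)-\nabla H_\tau(y)\|^2\le C\sum_{j\ge0}\ell_j\mathbf 1_{\mathcal P_j}+C\sum_{j\ge1}G_{j-1}^2\mathbf 1_{\mathcal R_j}.\tag{6}$$
The constants in this step do not depend on $\ell_*$, so the ratios in (3) can absorb them.

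Let $x$ and $x_0$ be the maximisers for $H_T(y)$ and $H_\tau(y)$. Since $h_T\le h_\tau$, equality at $x_0$ implies $x=x_0$, and then there is nothing to prove. Otherwise, a piece absent from $h_\tau$ is active for $h_T$ at $x_0$. There are two possibilities.

(i) It is a trench piece with time in some $U_j$. Comparing it with $\phi_{I_j}$ through (5) puts its trench point within $C\sqrt{\ell_j}$ of $x_0$.

(ii) It is the room of a block contained in a child $I^*\subset U_j$ of some $I_j$. By Lemma 3(a), $x_0$ is within $7w_{j-1}$ of $A_{I^*}$.

In both cases, (5) gives
$$H_T(y)\le H_\tau(y)\le h_\tau(x_0)\le\phi_{I_j}(x_0)\le C\ell_j.$$
By Lemma 3(b), both gradients have norm at most $C\sqrt{\ell_j}$. Hence $x$ and $x_0$ lie within $C\sqrt{\ell_j}$ of $y$, and $h_T(x)\le C\ell_j$. In case (i), $\mathcal P_j$ holds and (6) follows.

In case (ii), the points $x,x_0,y$ all lie within $8w_{j-1}$ of $A_{I^*}$, so $\mathcal R_j$ holds. Suppose that a trench piece is active for $h_T$ at $x$, or for $h_\tau$ at $x_0$. Its trench point is within $C\sqrt{\ell_j}$ of $y$. Its time is therefore within $9w_{j-1}$ of $I^*$ and belongs to $U_j$. So $\mathcal P_j$ holds, and (6) follows again.

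Otherwise only rooms are active at these two points. Those of level below $j$ have gradient norm at most $50G_{j-1}$. An active room of level $i\ge j$ must belong to $I_i$, by Lemma 3(a) and the separation between blocks. By (5), its gradient norm is at most $2+64a_iw_{j-1}\le CG_{j-1}$. Lemma 3(b) now gives (6).

**Step 2: probabilities.** Condition on the path up to $\tau$, and let $j\ge1$. At each fixed time in $U_j$, the position of the path has density at most $Cw_{j-1}^{-d}$, for the following reasons.

- During the moving part of a hop of $I_j$, the position is a convex combination of the preceding child's last target and a fresh target of $I_j$. These are conditionally independent, both have density at most $Cw_{j-1}^{-d}$, and one has weight at least $1/2$.
- At all other times, the position is a fresh target of $I_j$ plus an independent displacement.

Let $s_*$ be the point of $U_j$ nearest to $s$. The event $\mathcal P_j$ implies $\|\gamma(s_*)-z\|\le C\sqrt{\ell_j}$. For $\mathcal R_j$, the time $s$ determines the only possible child, whose centre is uniform in a ball of radius $w_j/4$. Therefore
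$$\Pr(\mathcal P_j)\le C(\sqrt{\ell_j}/w_{j-1})^d,\qquad\Pr(\mathcal R_j)\le C(w_{j-1}/w_j)^d.$$
By (2), the expected contribution of level $j$ to (6) is at most
$$C\ell_j^{1+d/2-d\alpha\beta}+C\ell_j^{2+(d-2)\alpha\beta-d\beta}\le C\ell_j^{-\kappa-c}.$$

From here on, constants may depend on $\ell_*$. The last bound then also holds for $j=0$, because $\ell_0<\ell_*^{1/\alpha}$. Both events require $|s-\tau|\le2\ell_j$, so we may take
$$\Lambda_\tau(s,z)=C\sum_{j=0}^m\ell_j^{-\kappa-c}\,\mathbf 1\{|s-\tau|\le2\ell_j\}.$$

**Step 3: counting.** Since $\alpha\ne\beta$,
$$k_j=(\ell_j/\ell_{j-1})^\kappa\big(1-\mathcal O(\ell_j^{-c})\big).$$
The scales grow doubly exponentially, so $\sum_j\ell_j^{-c}$ is bounded independently of $T$. A block of level $j$ consequently contains $\Theta(\ell_j^\kappa)$ leaves, and the top block contains at least $cT^\kappa$.

A time window of length $4\ell_j$ meets at most five blocks of level $j$. Hence
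$$\sum_\tau\Lambda_\tau(y)\le C\sum_j\ell_j^{-c}\le C.\qquad∎$$

### A.6 Proof of Lemma 6

Smoothness of $\varrho$ gives
$$1-\int\varrho(x-u)\varrho(x-u')\,dx=\tfrac12\|\varrho(\cdot-u)-\varrho(\cdot-u')\|_{L^2}^2\le C\|u-u'\|^2.$$

Stop the run just before the first query that would make $S>\eta$. Let $\Delta_i$ be the $i$-th summand of $S$, set to zero after stopping. Let $\mathcal A_i=\int\sqrt{dP_i\,dP_{0,i}}$ be the Hellinger affinity between the stopped transcripts after $i$ calls, with the algorithm's random seed included. Then
$$\mathcal A_{i-1}-\mathcal A_i\le C\int\Delta_i\sqrt{dP_{i-1}\,dP_{0,i-1}}\le\tfrac C2\big(\mathbb E\Delta_i+\mathbb E_0\Delta_i\big).$$

Since $\sum_i\Delta_i\le\eta$ on every stopped run, the final affinity is at least $1-C\eta$. The total variation distance between the stopped transcripts is therefore at most $\sqrt{2C\eta}$. Apply this to the event that the run is stopped, or finishes unstopped in $E$. ∎
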